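\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\xd}{x^\dagger}
\newcommand{\yd}{y_\delta}
\newcommand{\bt}{\bar\tau}
\newcommand{\htau}{\hat\tau}
\newcommand{\tc}{\tau^\circ}
\newcommand{\pl}{\underline{\psi}}
\newcommand{\pu}{\overline{\psi}}
\newcommand{\MC}{{\rm MC}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\scp}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{When the L-curve method for conjugate gradients\\ is of optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Tikhonov regularization, the L-curve method may fail to converge as the number of noisy samples grows. We show that for conjugate gradients this limit is a favourable one. We work in exact arithmetic and maximize the three-point curvature of the L-curve over all iterates. Consider $n$ data with Gaussian noise of fixed unknown variance, and a surjective operator whose singular values decay like $i^{-s}$, $s>1/2$, or exponentially. The method then converges under a source condition of any index $\mu>1/2$. If the spectral tail of the solution also obeys the matching lower bound, the error is within a constant factor of that of the best iterate (a factor $n^{o(1)}$ for exponential decay). For $\mu<1/2$ convergence can fail. The proofs rest on a simple-L functional for conjugate gradients, which governs the curvature and does not saturate.
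\end{abstract}

\section{Introduction}
Among the rules that select a regularization parameter without knowing the noise level, the L-curve criterion of Hansen and O'Leary \cite{Ha92,HaLe93} is probably the most familiar. Consider the ill-posed equation
\begin{equation}\label{main}
Ax=y,
\end{equation}
with a compact operator $A:X\to Y$ between real Hilbert spaces, and the data
\[ \yd=A\xd+e,\qquad \delta:=\|e\|. \]
One plots the norm of the regularized solution against that of the residual, on logarithmic axes, and takes the point of largest curvature.

The best-known theorems on this rule concern Tikhonov regularization and are negative. Hanke \cite{Ha96} constructed an example without convergence as $\delta\to0$. Vogel \cite{Vo96} showed that convergence fails for a class of problems in which ever more samples with random errors are taken.

No heuristic rule converges for all perturbations \cite{Ba84}, but several do under Muckenhoupt-type noise conditions \cite{KiNe,Ki11}. Kindermann and Raik \cite{KR} isolated the term that can make the curvature of the Tikhonov L-curve large. They proved that the resulting \emph{simple-L} rule is covered by this theory, with rates that saturate at the smoothness index $\mu=1/2$. Their analysis does not include the original criterion. Their reduction of the curvature also uses an identity that is special to Tikhonov regularization, and they discuss other schemes only informally.

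In practice the L-curve is often used to stop the conjugate gradient method for the normal equation (CG; equivalently CGLS or LSQR); see, e.g., \cite{CGG,HJR}. The theory of stopping CG mainly treats discrepancy principles, which require the noise level \cite{Ne86,Ha95,BlMa,HuRe}. A heuristic rule with an a posteriori error bound was given by Hanke and Raus \cite{HaRa}. We know of no convergence theorem for the curvature criterion applied to CG.

The purpose of this article is to prove one, and to determine when the criterion is of optimal order. We show that CG satisfies an exact discrete version of the Tikhonov identity. Hence its curvature is also governed by a simple-L functional. This functional does not saturate (Theorem~\ref{th:sl}), which changes the behaviour of the original criterion. The main result is Theorem~\ref{th:main}. For finitely many data, and under two-sided power-type conditions on noise and solution, it locates the point of maximal curvature. If $\mu>1/2$, this point is of optimal order precisely when the sampling is fine enough for the given noise level. If $\mu<1/2$ and the noise is small, finer sampling does not make the error tend to zero. Theorem~\ref{th:asym} proves the same for asymptotic regularization, and Theorem~\ref{th:gauss} treats Gaussian noise.

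\subsection{Conjugate gradients and their simple-L functional}
Rescaling $A$ or $\yd$ only translates the L-curve, so we assume $\|A\|\le1$. Let $(\sigma_i,u_i,v_i)$ be the singular system of $A$, with $v_i\in Y$ and $\lambda_i=\sigma_i^2$ nonincreasing. Put $S=A^*A$ and $e_i=\scp{e,v_i}$. We write $E_t$ and $F_t$ for the spectral projections of $S$ and $AA^*$ on $[0,t]$.

Let $s_0=A^*\yd\neq0$ and $x_0=0$. The CG iterate $x_k$ minimizes $\|\yd-Ax\|$ over the span of $s_0,Ss_0,\dots,S^{k-1}s_0$. Set
\[ s_k=A^*(\yd-Ax_k),\qquad \rho_k=\|\yd-Ax_k\|^2,\qquad \eta_k=\|x_k\|^2, \]
and let $K\le\infty$ be the first index with $s_K=0$. We use the following standard facts \cite{HeSt,Ha95}. The $s_k$ are mutually orthogonal, and $x_{k+1}-x_k$ is a positive multiple of $\sum_{j\le k}s_j/\|s_j\|^2$. Moreover, $\yd-Ax_k=p_k(AA^*)\yd$ with
\[ p_k(\lambda)=\prod_{j=1}^k\Big(1-\frac{\lambda}{\theta_{j,k}}\Big),\qquad 0<\theta_{1,k}<\dots<\theta_{k,k}\le1 . \]
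The role of the reciprocal regularization parameter is played by
\[ \tau_k:=-p_k'(0)=\sum_j\theta_{j,k}^{-1}\ge k . \]
Since $\theta_{1,k}\ge1/\tau_k$, the product formula gives (cf.\ \cite[Lemma 4.7]{HuRe})
\begin{equation}\label{poly}
1-\tau_k\lambda\le p_k(\lambda)\le\exp(-\tau_k\lambda),\qquad 0\le\lambda\le1/\tau_k .
\end{equation}

For $k<K$ we introduce the minimal residual quantities
\[ \Lambda_k=\Big(\sum_{j\le k}\|s_j\|^{-2}\Big)^{-1},\qquad
(\tilde x_k,m_k,q_k)=\sum_{j\le k}\frac{\Lambda_k}{\|s_j\|^2}\,(x_j,s_j,p_j). \]
If $K<\infty$, we put $\Lambda_K=0$, $(\tilde x_K,m_K,q_K)=(x_K,0,p_K)$, and $\tau_{K+1}=\infty$. Then $m_k=A^*(\yd-A\tilde x_k)=q_k(S)s_0$ and $\|m_k\|^2=\Lambda_k$. As $q_k$ is a convex combination of $p_0,\dots,p_k$, and the $\tau_j$ increase by Lemma~\ref{lem:id} below,
\begin{equation}\label{qpoly}
1-\tau_k\lambda\le q_k(\lambda)\le1,\qquad 0\le\lambda\le1/\tau_k .
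\end{equation}
The two norm identities in the next lemma are rearrangements of known recurrences, due to Hestenes and Stiefel \cite{HeSt} and to Meurant and Tich\'y \cite{MeTi}.

\begin{lemma}\label{lem:id}
For $0\le k<K$ we have $\tau_{k+1}>\tau_k$, $x_{k+1}-x_k=(\tau_{k+1}-\tau_k)m_k$, and
\begin{equation}\label{ident}
\rho_k-\rho_{k+1}=(\tau_{k+1}-\tau_k)\Lambda_k,\qquad
\eta_{k+1}-\eta_k=(\tau_{k+1}^2-\tau_k^2)\Lambda_k .
\end{equation}
\end{lemma}
\begin{proof}
We know that $x_{k+1}-x_k=t_km_k$ with $t_k>0$. Thus $p_{k+1}=p_k-t_k\lambda q_k$, and differentiation at $0$ gives $t_k=\tau_{k+1}-\tau_k$. By orthogonality, $\scp{s_j,m_k}=\scp{m_j,m_k}=\Lambda_k$ for $j\le k$, and $\scp{s_{k+1},m_k}=0$. Hence $\rho_k-\rho_{k+1}=t_k\scp{s_k+s_{k+1},m_k}=t_k\Lambda_k$. Also $\scp{x_k,m_k}=\tau_k\Lambda_k$, so that $\eta_{k+1}-\eta_k=(2t_k\tau_k+t_k^2)\Lambda_k$.
\end{proof}

With $\alpha=1/(\tau_k+\tau_{k+1})$, \eqref{ident} is a discrete form of the Tikhonov identity $\rho'=-\alpha\eta'$. Define the nonincreasing step function $\Lambda(\tau)=\Lambda_k$ for $\tau_k\le\tau<\tau_{k+1}$, and
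\[ \psi(\tau):=\tau\sqrt{\Lambda(\tau)},\qquad \psi_k:=\psi(\tau_k). \]
Then $\eta_k=\int_0^{\tau_k}2\tau\Lambda(\tau)\,d\tau$. So $\psi^2$ is half the derivative of $\eta$ with respect to $\log\tau$, just like the squared simple-L functional of \cite{KR}. The monotonicity of $\Lambda$ also gives
\begin{equation}\label{psieta}
\psi(\tau)^2\le\eta_k\qquad\text{for }\tau\le\tau_k .
\end{equation}

\subsection{The L-curve}
The L-curve of CG is the polygon with vertices $P_k=(\log\rho_k,\log\eta_k)$, $k\ge1$. Let $\zeta_k>0$ be the absolute value of the slope of the edge $P_kP_{k+1}$. For $2\le k<K$ with $\rho_{k+1}>0$, the signed curvature of the circle through $P_{k-1},P_k,P_{k+1}$ is
\begin{equation}\label{menger}
\gamma_k=\frac{2\sin(\arctan\zeta_k-\arctan\zeta_{k-1})}{|P_{k+1}-P_{k-1}|}
=\frac{2(\zeta_k-\zeta_{k-1})}{\sqrt{(1+\zeta_k^2)(1+\zeta_{k-1}^2)}\,|P_{k+1}-P_{k-1}|}.
\end{equation}
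This is the Menger curvature, which is used for L-curves in \cite{CuCa}.

\begin{definition}
The \emph{L-curve method} selects a maximizer $k_*$ of $\gamma_k$ over all $k$ for which $\gamma_k$ is defined. The \emph{simple-L method} selects a minimizer $k_*$ of $\psi_k$ over all $k\ge1$ with $\tau_k\le\tau_{\max}$, where $\tau_1\le\tau_{\max}\le\infty$.
\end{definition}

The following lemma is the counterpart for CG of \cite[Lemma 1]{KR}.

\begin{lemma}\label{lem:curv}
Suppose that $\gamma_k$ is defined, and put
\[ z_k=\frac{\tau_k\rho_k}{\eta_k},\quad
G_k=\frac{\eta_k}{\psi_k^2}\min\{z_k^2,z_k^{-1}\},\quad
\beta_k=\tau_{k+1}\Lambda_{k-1}\Big(\frac{2\tau_{k+1}}{\eta_{k-1}}+\frac1{\rho_{k+1}}\Big). \]
\begin{itemize}
\item[(a)] We have $\gamma_k\le\max\{2,6G_k\}$.
\item[(b)] If $\beta_k\le\frac14$, then $\gamma_k\ge\zeta_k/\big(4\beta_k(1+\zeta_k^2)\big)$.
\item[(c)] If $A$ maps onto $Y=\R^n$, then $G_k\le(\lambda_n\tau_k)^{-2}$.
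\end{itemize}
\end{lemma}
\begin{proof}
Let
\[ H=\log\frac{\rho_{k-1}}{\rho_{k+1}},\qquad W=\log\frac{\eta_{k+1}}{\eta_{k-1}},\qquad
a=\frac{\tau_{k+1}-\tau_{k-1}}{\tau_k+\tau_{k+1}}\in(0,1), \]
so that $|P_{k+1}-P_{k-1}|^2=H^2+W^2$. By \eqref{ident} and the mean value theorem,
\begin{equation}\label{slope}
\zeta_j=(\tau_j+\tau_{j+1})\,\tilde\rho_j/\tilde\eta_j,\qquad
\tilde\rho_j\in[\rho_{j+1},\rho_j],\quad\tilde\eta_j\in[\eta_j,\eta_{j+1}].
\end{equation}
Consequently,
\begin{equation}\label{ratio}
1-a\le\zeta_{k-1}/\zeta_k\le(1-a)\exp(H+W).
\end{equation}

(a) Let $\gamma_k>2$. Then $H,W<1$, so $\rho_{k-1}\le3\rho_k$ and $\eta_{k+1}\le3\eta_k$. From \eqref{ident} and $\Lambda_{k-1}\ge\Lambda_k$ we get
\[ W\ge\frac{\eta_{k+1}-\eta_{k-1}}{\eta_{k+1}}\ge\frac{2a\psi_k^2}{3\eta_k},\qquad
H\ge\frac{\rho_{k-1}-\rho_{k+1}}{\rho_{k-1}}\ge\frac{a(\tau_k+\tau_{k+1})\Lambda_k}{3\rho_k}. \]
By \eqref{slope}, $\zeta_{k-1}\ge z_k$ and $\zeta_k\le(\tau_k+\tau_{k+1})\rho_k/\eta_k$. By \eqref{ratio}, $\zeta_k-\zeta_{k-1}\le a\zeta_k$. Therefore
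\[ \gamma_k\le\frac{2a}{\zeta_{k-1}W}\le\frac{3\eta_k}{z_k\psi_k^2}
\qquad\text{and}\qquad
\gamma_k\le\frac{2a\zeta_k}{H}\le\frac{6\rho_k^2}{\eta_k\Lambda_k}=\frac{6z_k^2\eta_k}{\psi_k^2}. \]

(b) By \eqref{ident}, $\log(1+u)\le u$, and $\tau_{k+1}-\tau_{k-1}\le2a\tau_{k+1}$, we have $H+W\le2a\beta_k\le a/2$. Now \eqref{ratio} yields $\zeta_{k-1}/\zeta_k\le\exp(-a/2)\le1-a/4$. Insert both bounds into \eqref{menger}.

(c) The minimizing property of $x_k$ gives $\Lambda_k\ge\lambda_n\|\yd-A\tilde x_k\|^2\ge\lambda_n\rho_k$. With \eqref{psieta}, we obtain $G_k\le\rho_k^2/(\eta_k\Lambda_k)\le\Lambda_k/(\lambda_n^2\eta_k)\le(\lambda_n\tau_k)^{-2}$.
\end{proof}

\begin{remark}\rm
Where the curve is steep and $\rho_k,\eta_k$ vary little, $G_k$ is essentially proportional to $1/(\tau_k\psi_k^2)$. For Tikhonov regularization, the quantity corresponding to $\tau\psi^2$ is $|\eta'(\alpha)|/2$, which is monotone in $\alpha$. For CG and $\mu>1/2$, we shall see that it can fall until the noise takes over. This is the mechanism behind the main result.
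\end{remark}

\section{Convergence theory for conjugate gradients}
Since CG is nonlinear in the data, we measure approximation and stability by the linear quantities
\[ B(\tau)=\|\exp(-\tau S/2)\xd\|,\qquad V(\tau)^2=\sum_i\min\{\tau^2\lambda_i,\lambda_i^{-1}\}\,e_i^2 . \]
Here $B$ is nonincreasing, $V$ is nondecreasing, and
\begin{equation}\label{elem}
\tau\|E_{1/\tau}S\xd\|\le\|E_{1/\tau}\xd\|\le2B(\tau),\qquad
\tau\|E_{1/\tau}A^*e\|\le V(\tau)\le\sqrt\tau\,\delta .
\end{equation}

\subsection{\boldmath Upper and lower bounds for $\psi$}
Put $\pl(\tau)=\tau\|E_{1/\tau}s_0\|$ and $\pu(\tau)=\tau\|\exp(-\tau S)s_0\|$. The two propositions of this subsection hold for arbitrary data. The division by the first zero in the next proof is Nemirovskii's device \cite{Ne86}.

\begin{proposition}\label{prop:two}
For all $\tau>0$,
\[ \tfrac14\pl(2\tau)\le\psi(\tau)\le8\pu(\tau),\qquad \pu(\tau)\le B(\tau)+V(\tau). \]
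\end{proposition}
\begin{proof}
Let $\tau_k\le\tau<\tau_{k+1}$. By \eqref{qpoly}, $q_k\ge\frac12$ on $[0,1/(2\tau)]$, which gives the first inequality.

For the second we may assume $k<K$. Let $\theta=\theta_{1,k+1}$, $q(\lambda)=p_{k+1}(\lambda)/(1-\lambda/\theta)$, and $d\omega=d\|E_\lambda s_0\|^2$. Since $\deg q=k$ and $q(0)=1$, the vector $q(S)s_0$ is an affine combination of $s_0,\dots,s_k$. Its inner product with $m_k$ is therefore $\Lambda_k$, and so $\Lambda_k\le\int q^2\,d\omega$. It is also orthogonal to $s_{k+1}$, that is, $\int q^2(1-\lambda/\theta)\,d\omega=0$. Thus
\[ \frac14\int_{\lambda>5\theta/4}q^2\,d\omega\le\int_{\lambda>\theta}q^2\Big(\frac\lambda\theta-1\Big)d\omega
\le\int_{\lambda\le\theta}q^2\,d\omega, \]
and $\Lambda_k\le5\int_{\lambda\le5\theta/4}q^2\,d\omega$. As $|1-u|\le\exp(-u)$ on $[0,\frac54]$, we have
\[ |q(\lambda)|\le\exp\big(-(\tau_{k+1}-1/\theta)\lambda\big)\le\exp(\tfrac54-\tau\lambda)
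\qquad\text{for }0\le\lambda\le5\theta/4 . \]
The second inequality follows because $5\exp(5/2)<64$.

For the last one, write $s_0=S\xd+A^*e$ and use $u\exp(-u)\le\exp(-u/2)$ and $\tau\sqrt\lambda\exp(-\tau\lambda)\le\min\{\tau\sqrt\lambda,1/\sqrt\lambda\}$.
\end{proof}

\begin{proposition}\label{prop:err}
For $k\ge1$ and $\tau\ge\tau_k$,
\[ \|x_k-\xd\|\le\|E_{1/\tau}\xd\|+2V(\tau)+2\frac{\tau}{\tau_k}\psi_k . \]
\end{proposition}
\begin{proof}
For $k<K$, Lemma~\ref{lem:id} and a change in the order of summation give
\[ x_k-\tilde x_k=\sum_{j<k}(\tau_{j+1}-\tau_j)\frac{\Lambda_k}{\Lambda_j}m_j . \]
Hence $\|x_k-\tilde x_k\|\le\psi_k$, which is trivial for $k=K$. Next,
\[ \tilde x_k-\xd=-q_k(S)\xd+h(S)A^*e,\qquad h(\lambda)=(1-q_k(\lambda))/\lambda . \]
By \eqref{qpoly}, $0\le q_k\le1$ and $0\le h\le\tau$ on $[0,1/\tau]$. So
\[ \|E_{1/\tau}(\tilde x_k-\xd)\|\le\|E_{1/\tau}\xd\|+V(\tau). \]
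Finally, $S(\tilde x_k-\xd)=A^*e-m_k$ gives $\|(I-E_{1/\tau})(\tilde x_k-\xd)\|\le V(\tau)+\tau\sqrt{\Lambda_k}$. Add the three bounds.
\end{proof}

\subsection{Convergence for the simple-L method}
We use the noise condition $\MC_2$ of \cite{KiNe,Ki11,KR},
\begin{equation}\label{MC}
\sum_{\lambda_i\ge\alpha}\frac{\alpha}{\lambda_i}e_i^2\le C_{\MC}\sum_{\lambda_i\le\alpha}\frac{\lambda_i}{\alpha}e_i^2 ,
\end{equation}
and the regularity condition
\begin{equation}\label{reg}
\|E_t\xd\|\le D\,t^{-1}\|E_tS\xd\|,\qquad 0<t\le\tfrac12 .
\end{equation}
The latter holds if $\|E_t\xd\|$ lies between two positive multiples of $t^\mu$, for any $\mu>0$. The case distinction in the following proof is that of \cite{Ki11}.

\begin{theorem}\label{th:sl}
Let \eqref{MC} hold for all positive $\alpha\ge1/(2\tau_{\max})$, let $k_*$ be selected by the simple-L method, and put $\cE=\inf_{\tau_1\le\tau\le\tau_{\max}}(B(\tau)+V(\tau))$. Then
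\[ \|x_{k_*}-\xd\|\le\inf_{s\ge2}\big(\|E_{1/s}\xd\|+Cs\,\cE\big), \]
where $C$ depends only on $C_{\MC}$. If \eqref{reg} holds, then $\|x_{k_*}-\xd\|\le C'\cE$, where $C'$ depends only on $C_{\MC}$ and $D$.
\end{theorem}
\begin{proof}
It suffices to fix $\tau$ in the stated range and to argue with $\cE=B(\tau)+V(\tau)$. Let $t=2\tau_{k_*}$. By minimality and Proposition~\ref{prop:two}, $\psi_{k_*}\le\psi(\tau)\le8\cE$, and so $\pl(t)\le32\cE$.

Suppose $t\ge\tau$. Then $\|E_{1/t}\xd\|\le2\cE$ and, by \eqref{elem}, $t\|E_{1/t}A^*e\|\le34\cE$. Now \eqref{MC} gives $V(t)\le34\sqrt{1+C_{\MC}}\,\cE$. Proposition~\ref{prop:err} at $t$ bounds the error by a multiple of $\cE$.

Suppose $t<\tau$. Apply Proposition~\ref{prop:err} at $t'=\min\{\tau,\max\{s,t\}\}$. We have $V(t')\le\cE$, $t'/\tau_{k_*}\le s$, and $\|E_{1/t'}\xd\|\le\max\{\|E_{1/s}\xd\|,2\cE\}$. This proves the first claim. Under \eqref{reg}, $\|E_{1/t}\xd\|\le D(\pl(t)+V(t))\le33D\cE$, and Proposition~\ref{prop:err} at $t$ proves the second.
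\end{proof}

\begin{remark}\rm
Let $\tau_{\max}=\infty$, $0\ne\xd\in N(A)^\perp$, and $\delta\to0$ with $C_{\MC}$ fixed. Then $\tau_1=\|s_0\|^2/\|As_0\|^2$ stays bounded, so $\cE\to0$ and the method converges. If $\xd$ lies in the range of $S^\mu$, then $\cE=O(\delta^{2\mu/(2\mu+1)})$. Under \eqref{reg} we thus have the optimal order for every $\mu>0$.
\end{remark}

\subsection{Bounds for the curvature}\label{sec:setting}
From now on, $A$ maps onto $Y=\R^n$, $T:=1/\lambda_n$, and $\|\xd\|=1$. The solution may have a component in $N(A)$. Fix $\mu>0$, $\kappa\in[0,1)$, $\varepsilon\in(0,1)$, and put
\begin{gather*}
\nu(\tau)=\varepsilon\tau^{(1+\kappa)/2},\qquad\varphi(\tau)=\tau^{-2\mu}+\nu(\tau)^2,\\
\bt=\varepsilon^{-2/(2\mu+1+\kappa)},\qquad\tc=\varepsilon^{-2/(1+\kappa)},\qquad Q=\delta^2\tc .
\end{gather*}
The function $\nu$ describes the propagated noise. It equals $\tau^{-\mu}$ at the optimal parameter $\bt$, and it reaches $1$ at $\tc$. With a constant $M\ge2$, we assume:
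\begin{itemize}
\item[(N1)] $V(\tau)\le M\nu(\tau)$ for $\tau\ge1$, and $\tau\|E_{1/\tau}A^*e\|\ge\nu(\tau)/M$ for $1\le\tau\le T/M$;
\item[(N2)] $\delta\le M$ and $\|F_{1/\tc}e\|\ge\delta/M$;
\item[(S)] $\|E_t\xd\|\le Mt^\mu$ for $t\ge1/T$.
\end{itemize}
Condition (N1) is a power-type Muckenhoupt condition. Condition (N2) places a fixed share of the noise at very small singular values. Both are verified for Gaussian noise in Section~\ref{sec:random}. Condition (S) follows from $\xd=S^\mu w$ with $\|w\|\le M$. Where stated, we also use the regularity condition
\begin{itemize}
\item[(R)] $\|E_t\xd\|\ge t^\mu/M$ for $M/T\le t\le1$.
\end{itemize}

We track the dependence on $M$. We write $f\lesssim g$ if $f\le M^Cg$, and $f\ll g$ if $f\lesssim Q^{-c}g$, where $C,c>0$ depend only on $\mu$ and $\kappa$. We write $f\asymp g$ if $f\lesssim g\lesssim f$. Our last standing assumption is
\begin{equation}\label{large}
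Q\ge M^{C_0},
\end{equation}
where $C_0=C_0(\mu,\kappa)$ is sufficiently large and is chosen after all other constants. Thus $f\ll g$ makes $f/g$ smaller than any previously fixed power of $1/M$.

By (N2) and (N1),
\[ \delta^2/M^2\le T\|E_{1/\tc}A^*e\|^2\le TM^2/(\tc)^2, \]
so $T/\tc\ge Q/M^4$. Also $\tc\ge Q/M^2$, and $\bt$ is a power of $\tc$ with exponent in $(0,1)$. Hence
\begin{equation}\label{scales}
1\ll\bt\ll\tc\ll T,\qquad\delta^{-2}\ll\tc .
\end{equation}
We put $T_0=T/(2M)$.

\begin{lemma}\label{lem:prof}
On $[1,T]$, the squares of $B,V,\pu,\psi$ are all $\lesssim\varphi$. There is $C_1$ with $1\le C_1\lesssim1$ such that $\pl^2\gtrsim\varphi$ on $[C_1\bt,2T_0]$, and under {\rm(R)} on $[1,2T_0]$. Consequently,
\[ \psi^2\asymp\varphi\quad\text{on }\cI, \]
where $\cI=[1,T_0]$ if {\rm(R)} is assumed and $\cI=[C_1\bt,T_0]$ otherwise. Moreover, there is $L$ with $1<L\lesssim1$ such that $(t,Lt]$ contains some $\tau_k$ whenever $t,Lt\in\cI$.
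\end{lemma}
\begin{proof}
By (S), $\|E_t\xd\|\le M\max\{t,1/T\}^\mu$ for all $t$. For $\tau\le T$ this gives
\[ B(\tau)^2=\tau\int_0^\infty\exp(-\tau t)\|E_t\xd\|^2\,dt\lesssim\tau^{-2\mu}. \]
The other upper bounds follow from (N1) and Proposition~\ref{prop:two}.

On $[1,2T_0]$ we have $\pl(\tau)\ge\nu(\tau)/M-M\tau^{-\mu}$. This gives the lower bound for $\tau\ge C_1\bt$ with a suitable $C_1$.

Assume (R), and let $1\le\tau\le\bt$, $t=1/\tau$, and $c=(2M^2)^{-1/\mu}$. By \eqref{scales} and (S), $\|E_{ct}\xd\|\le t^\mu/(2M)$. Hence
\[ \pl(\tau)\ge c\|(E_t-E_{ct})\xd\|-M\nu(\tau)\ge\frac{c}{2M}\tau^{-\mu}-M\nu(\tau). \]
After enlarging $C_1$, this gives the lower bound for $\tau\le\bt/C_1$. On $[\bt/C_1,C_1\bt]$ it follows from the bound at $C_1\bt$, because $\pl(\tau)/\tau$ is nonincreasing. Proposition~\ref{prop:two} now yields $\psi^2\asymp\varphi$ on $\cI$.

Finally, $\varphi(Lt)\le L^{1+\kappa}\varphi(t)$, so $\Lambda(Lt)\lesssim L^{\kappa-1}\Lambda(t)$ for $t,Lt\in\cI$. For a suitable $L$ we get $\Lambda(Lt)<\Lambda(t)$. Thus $\Lambda$ has a jump in $(t,Lt]$.
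\end{proof}

\begin{lemma}\label{lem:coord}
If $k\ge1$ and $\tau_k\le T$, then
\[ \|x_k-\xd\|^2\lesssim\varphi(\tau_k),\qquad 1\lesssim\eta_k\lesssim1+\nu(\tau_k)^2,\qquad
\rho_k\lesssim\delta^2+\tau_k^{-1-2\mu}. \]
If $\tau_k\le\tc/2$, then also $\rho_k\gtrsim\delta^2$.
\end{lemma}
\begin{proof}
Proposition~\ref{prop:err} and Lemma~\ref{lem:prof} bound the error, and hence $\eta_k$, from above. For $t_0=(2M)^{-1/\mu}$ we have $\|E_{t_0}\xd\|\le\frac12$, so $\|S\xd\|\ge t_0/2$. Since $\|A^*e\|\le V(1)\le M\varepsilon\ll1$, it follows that $\eta_k\ge\eta_1=\tau_1^2\|s_0\|^2\gtrsim1$.

Here $K\le n$ and $\rho_K=0$. By \eqref{ident} and Proposition~\ref{prop:two},
\[ \rho_k=\int_{\tau_k}^\infty\Lambda(\tau)\,d\tau\le32\|\exp(-\tau_kAA^*)\yd\|^2\le64\big(\delta^2+B(\tau_k)^2/\tau_k\big). \]
If $\tau_k\le\tc/2$, then \eqref{poly} and (N2) give $2\sqrt{\rho_k}\ge\|F_{1/\tc}\yd\|\ge\delta/M-\delta Q^{-1/2}$.
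\end{proof}

The curvature will be compared with
\[ \Gamma(\tau):=\frac{\min\{(\delta^2\tau)^2,(\delta^2\tau)^{-1}\}}{\varphi(\tau)} . \]

\begin{proposition}\label{prop:curv}
{\rm(a)} If $\tau_k>\tc/2$, then $\gamma_k\lesssim1$. If $\tau_k\le\tc/2$, then $\gamma_k\lesssim1+(\delta^2\tau_k\psi_k^2)^{-1}$. Under {\rm(R)}, $\gamma_k\lesssim1+\Gamma(\tau_k)$ for all $k$.

{\rm(b)} There is $C_2\lesssim1$ with the following property. If $t\in\cI$, $\delta^2t\ge1$, and $\varphi(t)\le1/C_2$, then $\gamma_k\gtrsim\Gamma(t)$ for some $k$.
\end{proposition}
\begin{proof}
(a) By Lemma~\ref{lem:curv}(a), it suffices to bound $G_k$. For $\tau_k>T_0$, Lemma~\ref{lem:curv}(c) gives $G_k\le4M^2$. For $\tc/2<\tau_k\le T_0$, we have $\tau_k\in\cI$ and $\nu(\tau_k)\ge\frac12$, so $G_k\le\eta_k/\psi_k^2\lesssim1$. For $\tau_k\le\tc/2$, Lemma~\ref{lem:coord} gives
\[ \eta_k\asymp1,\qquad\delta^2\tau_k\lesssim z_k\lesssim\delta^2\tau_k+\tau_k^{-2\mu}. \]
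Thus $G_k\lesssim(\delta^2\tau_k\psi_k^2)^{-1}$. Under (R), $\psi_k^2\asymp\varphi(\tau_k)$, and we obtain
\[ G_k\lesssim\Gamma(\tau_k)+\tau_k^{-4\mu}/\varphi(\tau_k)\le\Gamma(\tau_k)+1 . \]

(b) For $C_2$ large enough, $\nu(t)^2\le1/C_2$ implies $L^3t\le\tc/2$. By Lemma~\ref{lem:prof}, the interval $(t,L^3t]$ contains three consecutive values $\tau_{k-1},\tau_k,\tau_{k+1}$. At these indices $\eta_j\asymp1$ and $\rho_j\asymp\delta^2$, by Lemma~\ref{lem:coord} and $1/t\le\delta^2$. In particular, $\gamma_k$ is defined, and $\zeta_k\asymp\delta^2t\ge1$ by \eqref{slope}. Since $\Lambda_{k-1}\le\Lambda(t)\lesssim\varphi(t)/t^2$, we have $\beta_k\lesssim\varphi(t)$, with a constant independent of $C_2$. Enlarging $C_2$ ensures $\beta_k\le\frac14$. Lemma~\ref{lem:curv}(b) now gives $\gamma_k\gtrsim(\delta^2t\varphi(t))^{-1}=\Gamma(t)$.
\end{proof}

\subsection{Convergence for the original L-curve method}
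To compare with the best iterate, we need a lower bound for the error.

\begin{lemma}\label{lem:low}
Assume {\rm(R)}. There is $C_3\lesssim1$ such that $\|x_k-\xd\|^2\gtrsim\varphi(\tau_k)$ whenever $1\le\tau_k\le\bt/C_3$. If $\mu>\frac12$, then $\|x_k-\xd\|^2\gtrsim\min\{1,\varphi(\tau_k)\}$ for all $k\ge1$.
\end{lemma}
\begin{proof}
Let $N\ge2$ and $t=1/(N\tau_k)$. On $[0,t]$, \eqref{poly} gives $\frac12\le p_k\le1$ and $\frac12\tau_k\le(1-p_k)/\lambda\le\tau_k$. Applying $E_t$ to the error, we find
\[ \|x_k-\xd\|\ge\max\{u/2-w,\;w/2-u\},\qquad u=\|E_t\xd\|,\quad w=\tau_k\|E_tA^*e\| . \]
For $N=2$ and $\tau_k\le\bt$, we have $u\gtrsim\tau_k^{-\mu}$ and $w\lesssim\nu(\tau_k)$. This proves the first claim.

Let $\tau_k>\bt/C_3$. If $N\tau_k\le T/M$, then (S) and (N1) give
\[ u\lesssim N^{-\mu}\nu(\tau_k),\qquad w\ge M^{-1}N^{(\kappa-1)/2}\nu(\tau_k). \]
As $\mu>\frac12\ge\frac{1-\kappa}2$, we can fix $N\lesssim1$ with $u\le w/4$, and the claim follows. If $N\tau_k>T/M$ for this $N$, then \eqref{psieta} and Lemma~\ref{lem:prof} give $\eta_k\ge\psi(T/(MN))^2\gtrsim\nu(T)^2\gg1$. In that case the error is at least $1$.
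\end{proof}

We arrive at the main theorem.

\begin{theorem}\label{th:main}
In the setting of Section~\ref{sec:setting}, assume {\rm(N1)}, {\rm(N2)}, {\rm(S)}, and \eqref{large}. Let $k_*$ be selected by the L-curve method.
\begin{itemize}
\item[(i)] If $\mu>\frac12$ and $\delta^2\bt\ge1$, then
\[ \|x_{k_*}-\xd\|\lesssim\bt^{-\mu r},\qquad r=\frac{2\mu-1}{2\mu+2}. \]
\item[(ii)] If $\mu>\frac12$ and {\rm(R)} holds, then $\tau_{k_*}\asymp\max\{\bt,\delta^{-2}\}$, $\min_k\|x_k-\xd\|\asymp\bt^{-\mu}$, and
\[ \frac{\|x_{k_*}-\xd\|}{\min_k\|x_k-\xd\|}\asymp\max\big\{1,(\delta^2\bt)^{-(1+\kappa)/2}\big\}. \]
\item[(iii)] If $\mu<\frac12$, {\rm(R)} holds, $\delta\le M^{-C_0}$, and $\delta^2\bt\ge M^{C_0}$, then
\[ \tau_{k_*}\asymp\delta^{-2},\qquad\|x_{k_*}-\xd\|\asymp\delta^{2\mu}. \]
\end{itemize}
In cases {\rm(ii)} and {\rm(iii)}, the maximal curvature estimates the error:
\[ \|x_{k_*}-\xd\|^2\asymp(z_{k_*}\gamma_{k_*})^{-1}. \]
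\end{theorem}
\begin{proof}
We abbreviate the index $k_*$ by $*$.

(i) Proposition~\ref{prop:curv}(b) with $t=C_1\bt$ gives $\gamma_*\gtrsim\bt^{2\mu-1}/\delta^2\gg1$. By Proposition~\ref{prop:curv}(a), $\tau_*\le\tc/2$ and
\begin{equation}\label{key}
\tau_*\psi_*^2\lesssim\bt^{1-2\mu}=\bt\,\nu(\bt)^2 .
\end{equation}
If $\tau_*\ge C_1\bt$, then $\psi_*\gtrsim\nu(\tau_*)$. Hence \eqref{key} implies $\tau_*\lesssim\bt$ in every case.

Apply Proposition~\ref{prop:err} at $\tau=\max\{\tau_*,\bt^r\}\lesssim\bt$. Its first term is $\lesssim\bt^{-\mu r}$, and its second is $\lesssim\bt^{-\mu}$. Since $\tau_*\ge1$, we have $\tau/\tau_*\le\bt^r$ and $\psi_*\lesssim\bt^{1/2-\mu}$. So the third term is $\lesssim\bt^{r+1/2-\mu}=\bt^{-\mu r}$.

(ii), (iii) Put $\htau=\max\{\bt,\delta^{-2}\}$ in case (ii) and $\htau=\delta^{-2}$ in case (iii). Up to a factor $2$, $\Gamma$ is a continuous piecewise power function with the following exponents:
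\[ \begin{array}{c|cc}
&\tau<\bt&\tau>\bt\\\hline
\tau<\delta^{-2}&2+2\mu&1-\kappa\\
\tau>\delta^{-2}&2\mu-1&-2-\kappa
\end{array} \]
They are positive to the left of $\htau$ and negative to the right. Hence, for some $c=c(\mu,\kappa)>0$,
\begin{equation}\label{peak}
\Gamma(\tau)\le2\,\Gamma(\htau)\min\{\tau/\htau,\htau/\tau\}^c .
\end{equation}

In case (ii), $\varphi(\htau)\le2\nu(\htau)^2\ll1$ by \eqref{scales}. Also $\Gamma(\htau)$ equals $\bt^{2\mu-1}/(2\delta^2)$ or $1/\varphi(\htau)$, and both are $\gg1$. In case (iii), $1/\Gamma(\htau)=\varphi(\htau)\le2M^{-4\mu C_0}$. In either case, for large $C_0$, Proposition~\ref{prop:curv} yields
\[ \Gamma(\htau)\lesssim\gamma_*\lesssim1+\Gamma(\tau_*), \]
and the summand $1$ can be absorbed on the left. By \eqref{peak}, $\tau_*\asymp\htau$ and $\gamma_*\asymp\Gamma(\htau)$.

Lemmas~\ref{lem:coord} and~\ref{lem:low} now give $\|x_*-\xd\|^2\asymp\varphi(\htau)$. In case (iii) we use here that $\delta^2\bt\ge M^{C_0}$ implies $\tau_*\le\bt/C_3$. Since $z_*\asymp\delta^2\htau$ and $\Gamma(\htau)=(\delta^2\htau\varphi(\htau))^{-1}$, this proves (iii) and the last assertion of the theorem.

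In case (ii), Lemma~\ref{lem:low} shows that every iterate has error $\gtrsim\bt^{-\mu}$. By Lemmas~\ref{lem:prof} and~\ref{lem:coord}, some iterate with $\tau_k\in(\bt,L\bt]$ has error $\lesssim\bt^{-\mu}$. It remains to note that $\varphi(\htau)\asymp\bt^{-2\mu}(\htau/\bt)^{1+\kappa}$.
\end{proof}

\begin{remark}\rm
When $\delta^2\bt$ is large, the vertex selected in case (ii) lies on the steep branch of the L, where the vertices are very close together. The theorem concerns the curvature \eqref{menger} itself. It makes no claim about corner finders that first smooth or prune the polygon, as in \cite{HJR}.
\end{remark}

\subsection{Extension to asymptotic regularization}
Let $x(t)$ solve $x'=A^*(\yd-Ax)$, $x(0)=0$, and let $\rho(t)=\|\yd-Ax(t)\|^2$ and $\eta(t)=\|x(t)\|^2$. Denote by $\gamma(t)$ the signed curvature of the smooth curve $(\log\rho,\log\eta)$, with the sign convention of \eqref{menger}. Kindermann and Raik \cite{KR} argued informally that $\gamma$ is large only where $\eta'$ is small. We can now locate its maximum.

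\begin{theorem}\label{th:asym}
Under the assumptions of Theorem~\ref{th:main}{\rm(ii)} or {\rm(iii)}, $\gamma$ attains its maximum on $(0,\infty)$. For any maximizer $t_*$, the conclusions of that part hold with $t_*$, $x(t_*)$, and $\inf_t\|x(t)-\xd\|$ in place of $\tau_{k_*}$, $x_{k_*}$, and $\min_k\|x_k-\xd\|$.
\end{theorem}
\begin{proof}
With $y_i=\scp{\yd,v_i}$, put
\begin{align*}
f&=-\rho'=2\sum_i\lambda_i\exp(-2t\lambda_i)y_i^2,\\
g&=\eta'=2\sum_i\exp(-t\lambda_i)(1-\exp(-t\lambda_i))y_i^2 .
\end{align*}
Termwise comparison gives
\[ \tfrac14\pl(t)^2\le2\pu(t)^2=t^2f\le tg\le8\pu(t/2)^2,\qquad tg\le2\eta,\qquad f\ge2\rho/T . \]
By Lemma~\ref{lem:prof}, $t^2f\asymp\varphi$ on $[1,T_0]$ and $tg\asymp\varphi$ on $[2,T_0]$.

Lemmas~\ref{lem:coord} and~\ref{lem:low} hold for $x(t)$, $t\ge1$, with the same proofs. Indeed, $\exp(-t\lambda)$ satisfies \eqref{poly} with $t$ for $\tau_k$, and we have $\|x(t)-\xd\|\le B(t)+V(t)$, $\eta(t)\ge\|s_0\|^2/4$, and $\rho(t)=\|\exp(-tAA^*)\yd\|^2$. The inequality $2\eta(t)\ge sg(s)$ for $s\le t$ replaces \eqref{psieta}.

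The absolute value of the slope is $\zeta=g\rho/(f\eta)$, and
\begin{equation}\label{contcurv}
\gamma=\frac{\zeta^2}{(1+\zeta^2)^{3/2}}\,\frac\eta g\,(\log\zeta)' .
\end{equation}
Since $g/t$ and $\rho/\eta$ decrease, $(\log\zeta)'\le1/t+h$ with $h=-f'/f\le2$. The function $h$ is nonincreasing because $f$ is log-convex. On $[2,T_0]$ we thus have $th(t)\le2\log(f(t/2)/f(t))\lesssim1$. There are three ranges.
\begin{itemize}
\item For $t\le2$, we have $\eta\le t^2\|s_0\|^2\lesssim tg$ and $(\log\zeta)'\le5/t$, so $\gamma\lesssim1$.
\item For $t\ge T_0$, we have $(\log\zeta)'\lesssim1/T$, so $\gamma\lesssim g\rho^2/(f^2\eta T)\le T/(2t)\lesssim1$.
\item For $2\le t\le T_0$, we have $\zeta\asymp t\rho/\eta$ and $\gamma\lesssim\min\{\zeta^2,\zeta^{-1}\}\eta/\varphi$. This is the quantity bounded in Proposition~\ref{prop:curv}(a), so $\gamma\lesssim1+\Gamma$.
\end{itemize}

On $[\htau,\tc/2]$ we have $\zeta\asymp\delta^2t$. As $\htau\ll\tc$, there is $L'\lesssim1$ with $L'\htau\le\tc/2$ and $\zeta(L'\htau)\ge3\zeta(\htau)$. Hence $(\log\zeta)'\ge1/(L'\htau)$ at some point of $[\htau,L'\htau]$. There, \eqref{contcurv} gives $\gamma\gtrsim\Gamma(\htau)$. Thus the maximum is attained in $[2,T_0]$, and \eqref{peak} gives $t_*\asymp\htau$. The error estimates follow from the two lemmas as before.
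\end{proof}

\section{Random noise}\label{sec:random}
Consider surjective operators $A=A_n:X\to\R^n$ and solutions with $\|\xd\|=1$. Let
\[ e\sim\mathcal N\big(0,\tfrac{\sigma^2}{n}\Sigma_n\big),\qquad cI\le\Sigma_n\le c^{-1}I . \]
This describes $n$ possibly correlated measurements with errors of size $\sigma$, when residuals are measured in the mean square. The method uses neither $\sigma$ nor $\Sigma_n$. For $1\le i\le n$ we assume one of
\[ \text{(P)}\quad c\,i^{-p}\le\lambda_i\le i^{-p},\ \ p>1,\qquad\quad
\text{(E)}\quad c\exp(-pi)\le\lambda_i\le\exp(-pi),\ \ p>0 . \]
The numbers $c,p,\sigma>0$ are fixed, and (S) and (R) are understood with a constant independent of $n$. For example, let $A_n$ consist of the first $n$ rows of a diagonal operator on $\ell^2$ that satisfies (P). Then (S) and (R) hold if the coefficients of $\xd$ have exact order $i^{-p\mu-1/2}$.

\begin{theorem}\label{th:gauss}
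Assume {\rm(S)} and either {\rm(P)} or {\rm(E)}. Let $k_*$ be selected by the L-curve method, and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $\mu>\frac12$, then $\|x_{k_*}-\xd\|\to0$ in probability.
\item[(ii)] Let $\mu>\frac12$ and assume {\rm(R)}. Under {\rm(P)}, both
\[ \frac{\|x_{k_*}-\xd\|}{\min_k\|x_k-\xd\|}\qquad\text{and}\qquad n^{\frac{\mu}{2\mu+1+1/p}}\|x_{k_*}-\xd\| \]
are bounded in probability. Under {\rm(E)}, with $1/p$ replaced by $0$, both are at most $\exp(C\sqrt{\log n})$ with probability tending to one, for some constant $C$.
\item[(iii)] Let $\mu<\frac12$ and assume {\rm(R)} and {\rm(P)}. For every sufficiently small fixed $\sigma$, the error does not tend to zero in probability.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\varepsilon=\sigma/\sqrt n$. The sum of $e_i^2$ over any $m$ indices lies between $c\varepsilon^2\chi_m^2$ and $c^{-1}\varepsilon^2\chi_m^2$ for a chi-square variable $\chi^2_m$. We use the Chernoff bound $(u\exp(1-u))^{m/2}$ for the probability of $\chi_m^2\le um$ if $u<1$, and of $\chi_m^2\ge um$ if $u>1$.

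\emph{Case} (P). Let $\kappa=1/p$ and $\xi>0$. By a union bound, there is $b$, independent of $n$ and $\sigma$, such that with probability at least $1-\xi$,
\begin{equation}\label{blocks}
b^{-1}\varepsilon^2j\le\sum_{j/2<i\le j}e_i^2\le b\,\varepsilon^2j\qquad\text{for all }1\le j\le n .
\end{equation}
The blocks with $j=n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots$ partition $\{1,\dots,n\}$. Summing over them gives $\sigma^2/b\le\delta^2\le2b\sigma^2$ and, since $p>1$,
\[ V(\tau)^2\le C\varepsilon^2\sum_j\min\{\tau^2j^{1-p},j^{1+p}\}\le C'\nu(\tau)^2 . \]
For $1\le\tau\le(n/2)^p$, take $j=\lceil2\tau^{1/p}\rceil\le n$. On this block $c3^{-p}/\tau\le\lambda_i\le1/\tau$. As $T\le n^p/c$, \eqref{blocks} gives the lower bound in (N1).

For large $n$, we have $\tc=(n/\sigma^2)^{p/(p+1)}\le(n/2)^p$, and the block $j=n$ gives (N2). Thus (N1) and (N2) hold with an $M$ that is independent of $n$, and also of $\sigma$ if $\sigma\le1$. Moreover, $Q\to\infty$ and $\delta^2\bt\to\infty$, where $\bt=(n/\sigma^2)^{1/(2\mu+1+1/p)}$. Parts (i) and (ii) follow from Theorem~\ref{th:main}.

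For (iii), take $\xi=\frac12$ and $\sigma\le1$ with $2b\sigma^2\le M^{-2C_0}$. By Theorem~\ref{th:main}(iii), for all large $n$ the error is $\gtrsim\sigma^{2\mu}$ with probability at least $\frac12$.

\emph{Case} (E). Let $\kappa=0$ and $m=\lceil\sqrt{\log n}\rceil$. With probability tending to one, the following hold:
\begin{itemize}
\item $\max_ie_i^2\le C\varepsilon^2\log n$;
\item $\delta^2$ and $\sum_{i>n/2}e_i^2$ lie between fixed positive multiples of $\sigma^2$;
\item every sum of $m$ consecutive $e_i^2$ is at least $c\varepsilon^2\exp(-4m-1)$.
\end{itemize}
For the last item, each sum fails with probability at most $\exp(-2m^2)\le n^{-2}$.

The first item gives $V(\tau)^2\le C'\varepsilon^2\tau\log n$. The second gives (N2) for large $n$, since $\tc=n/\sigma^2$. For $1\le\tau\le\exp(p(n-m))$, apply the third to the first $m$ indices with $\exp(-pi)\le1/\tau$. These satisfy $\lambda_i\ge c\exp(-pm)/\tau$, which gives the lower bound in (N1) with $M=\exp(C''m)$. Finally, $Q$ is of order $n$, so \eqref{large} holds for large $n$, and $\delta^2\bt\to\infty$. The constants in Theorem~\ref{th:main} are powers of $M$, and the claims follow.
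\end{proof}

\begin{remark}\rm
Under (P), the rate in (ii) is the minimax rate for white noise over source sets of index $\mu$ \cite{Ca08,HuRe}. Hucker and Rei{\ss} \cite{HuRe} obtain it for a discrepancy rule without assuming (R). They need the noise level, and their range of optimality is $\sqrt n=O(\bt^{1/p})$ in our notation. This excludes the limit $n\to\infty$ with fixed $\sigma$. Our condition $\delta^2\bt\gtrsim1$ instead bounds the sample size from below: it amounts to $n\gtrsim\sigma^{-4\mu-2/p}$.
\end{remark}

\section{Conclusion}
The reduction of the curvature to a simple-L functional carries over from Tikhonov regularization to conjugate gradients, where the functional no longer saturates. Under the stated noise and regularity conditions, this makes the unmodified L-curve criterion of optimal order for every $\mu>1/2$, once the sampling is fine enough. For $\mu<1/2$ it can fail to converge. We have not treated the borderline case $\mu=1/2$, the curvature criterion for overdetermined systems, or the effect of rounding errors.

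\end{document}
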